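\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[totalwidth=400pt, totalheight=600pt]{geometry}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage{hyperref}

\newcommand{\FPT}{\mathbf{FPT}}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\W}{\mathbf{W}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}

\title{A counting proof that manipulating\\ Top Trading Cycles is $\W[1]$-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When agents exchange indivisible goods without money and may own several goods each, the Top Trading Cycles rule can reward a false report of preferences. Phan and Purcell proved that deciding whether such a report exists is $\W[1]$-hard, parameterized by the size of the endowments, even if preferences are lexicographic and only the manipulator owns more than one good. We give a short proof of this theorem by a reduction from HITTING SET. The longest part of the original argument reconstructs the order in which a successful manipulator must trade. We replace it with the observation that $k$ goods cannot pay for $k+1$. The same reduction gives $\W[2]$-hardness, with the same parameter and restrictions.
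\end{abstract}

\section{Introduction}

Suppose that a group of agents own indivisible goods, such as work shifts, and wish to exchange them without payments. Gale's Top Trading Cycles (TTC) rule lets each agent point to her favourite remaining good and carries out the trades along the cycles that appear. If everyone owns one good, nobody gains by lying. An agent with several goods, however, can sometimes profit by spending one of them on a good she does not want, because this changes how the others trade. It is natural to ask how hard it is to recognise such an opportunity.

Phan and Purcell \cite{PP2018} showed that the problem is $\W[1]$-hard when parameterized by the size of the endowments, even for lexicographic preferences. Their reduction encodes a clique as one long trading cycle, by way of an intermediate problem called SNAKELESS LADDER. Most of the work lies in excluding unintended manipulations. They define the time at which each good is traded, show by induction which trades must precede which, and use a second induction to determine the shape of the long cycle.

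We prove the same theorem with an economy in which the order of the manipulator's trades need not be determined. She wants $k+1$ prizes and has $k$ goods that are readily accepted as payment. To win every prize she must therefore part with one of her other goods. Nobody accepts those goods until certain rivals have been satisfied elsewhere, and the goods that the rivals receive identify a hitting set. The analysis of an arbitrary misreport takes two short paragraphs and uses only the definition of TTC. The manipulator owns $2k+1$ goods, against $k+2$ in \cite{PP2018}, which makes no difference to the theorem.

\subsection*{Related Literature}

We first recall the economic background, and then the work on complexity from which our proof borrows.

TTC appears in the paper of Shapley and Scarf \cite{SS1974}, who attribute it to Gale. With multiple endowments, Pareto-efficiency, individual rationality and strategy-proofness are in general incompatible \cite{Sonmez1999}. Coreno and Feng \cite{CF2024} characterise TTC on the lexicographic domain using weaker incentive properties.

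Computational hardness as a barrier to manipulation goes back to Bartholdi, Tovey and Trick \cite{BTT1989}. Fujita \emph{et al.} \cite{Fujita2015} proved that finding a beneficial misreport under TTC is $\NP$-hard. The closest work to ours is \cite{PP2018}, and we take two ideas from it. One is to choose the true preferences so that a lie is beneficial exactly when it secures a fixed set of goods. The other is to let the manipulator select an element by buying a good that would otherwise leave in a cycle; our rings are longer versions of their two-good vertex gadgets. Flammini and Gilbert \cite{FG2019} use a related pattern for sequential allocation, where early picks decide whether other agents exhaust the items that the manipulator wants later. Defeating a budget of $k$ with $k+1$ copies is a standard device in parameterized reductions.

The later journal version \cite{PP2022} of Phan and Purcell's paper obtains the stronger conclusion of $\W[\mathbf{P}]$-hardness by a reduction from weighted monotone circuit satisfiability.\footnote{This description is from memory; the text of \cite{PP2022} was not available to us for comparison. Nothing below depends on it.} We simulate no circuits and do not recover that strengthening. Our contribution is the simpler proof of the main theorem of \cite{PP2018}.

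\section{Preliminaries}

An \emph{economy} consists of finitely many agents and goods, a partition of the goods into the agents' \emph{endowments}, and a strict preference order over bundles of goods for each agent. The \emph{owner} of a good is the agent whose endowment contains it.

\paragraph*{Top Trading Cycles}

Initially all goods are \emph{present}. Each present good \emph{points} to the present good that its owner ranks highest, possibly itself. The resulting directed graph has a cycle. We choose one, give the owner of each good on it the good pointed to, and remove the goods of the cycle; we say that they \emph{leave}. This is repeated until no goods remain. When a cycle has length two, we say that its goods \emph{swap}. Every agent ends with as many goods as she started with.

It is well known that the choice of cycles does not affect the outcome. Indeed, distinct cycles are disjoint and removing one preserves the others, so any two available removals commute, and the assertion follows by induction on the number of goods.

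\paragraph*{Parameterized complexity}

A report by agent~1 is \emph{beneficial} if, with the other agents reporting truthfully, it gives her a bundle that she truly prefers to the one she gets by telling the truth. We consider the following problem, abbreviated BM(TTC).

\medskip
{\bf BENEFICIAL MISREPORT(TTC)}

{\bf INPUT}: An economy

{\bf PARAMETER}: The size of the largest endowment

{\bf QUESTION}: Is some report by agent~1 beneficial under TTC?
\medskip

To prove that a problem is $\W[t]$-hard, it suffices to reduce a $\W[t]$-hard problem to it in polynomial time, with the new parameter bounded by a computable function of the old one. A $\W[1]$-hard problem is not fixed parameter tractable unless $\FPT=\W[1]$. See \cite{Cygan2015,DF1999} for background.

\paragraph*{Preference domains}

A preference is \emph{lexicographic} if, of two distinct bundles, the better is the one containing the highest ranked good on which they differ. Such a preference is specified by a ranking of the goods. We write the ranking as a \emph{list} that stops at the agent's worst endowed good, and complete it arbitrarily. An agent never receives an unlisted good, because one of her own goods is present whenever she trades.

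Since TTC reads only rankings of single goods, it does not matter whether misreports are also required to be lexicographic.

\section{The Main Result}

We reduce from the following problem.

\medskip
{\bf HITTING SET}

{\bf INPUT}: Subsets $S_1,\ldots,S_m$ of a finite set $U$, and an integer $k$

{\bf PARAMETER}: $k$

{\bf QUESTION}: Is there a set $T\subseteq U$ with $|T|\leq k$ that meets every $S_j$?
\medskip

Its hardness is textbook material, but we include a proof in order to start from the same fact as \cite{PP2018}. That fact is the $\W[1]$-hardness, with parameter $k$, of MULTICOLOUR CLIQUE: deciding whether a properly $k$-coloured graph has a clique of size $k$ \cite[Chapter~13]{Cygan2015}.

\begin{lemma}\label{lem:hs}
HITTING SET is $\W[1]$-hard.
\end{lemma}

\begin{proof}
Given a graph with colour classes $V_1,\ldots,V_k$, take as sets these classes, together with $(V_i\cup V_j)\setminus\{u,w\}$ for all non-adjacent $u\in V_i$ and $w\in V_j$ with $i\neq j$. A set of at most $k$ vertices meets all the classes exactly when it has one vertex of each colour. It then meets the other sets exactly when it contains no non-adjacent pair.
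\end{proof}

\begin{theorem}[Phan and Purcell \cite{PP2018}]\label{thm:main}
BM(TTC), parameterized by the size of the largest endowment, is $\W[1]$-hard. This holds even if all preferences are lexicographic and every agent other than agent~1 owns a single good.
\end{theorem}

\begin{proof}
Take an instance of HITTING SET. We assume $m\geq 1$ and $1\leq k\leq |U|$, as the other cases are trivial. Agent~1 owns the goods
\[
E=\{e_1,\ldots,e_k\}\qquad\text{and}\qquad F=\{f_1,\ldots,f_{k+1}\}.
\]
Each of the other goods has an owner of its own. They are the \emph{prizes} $A=\{\alpha_1,\ldots,\alpha_{k+1}\}$, the \emph{rivals} $Z=\{z_1,\ldots,z_m\}$, and a \emph{ring} of goods $v_0,v_1,\ldots,v_m$ for each $v\in U$. Preferences are lexicographic, with the following lists.

\begin{center}
\begin{tabular}{ll}
\toprule
Agent & List, best first\\
\midrule
agent 1 & $A,\ F,\ E$\\
owner of $\alpha_i$ & $E,\ Z,\ F,\ \alpha_i$\\
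owner of $z_j$ & $\{v_j : v\in S_j\},\ A,\ z_j$\\
owner of $v_0$ & $E,\ v_m,\ v_0$\\
owner of $v_j$, for $1\leq j\leq m$ & $v_{j-1},\ z_j,\ v_j$\\
\bottomrule
\end{tabular}
\end{center}

\noindent
The sets $A,E,F,Z$ are listed by increasing index, and $\{v_j:v\in S_j\}$ in any order. The construction takes polynomial time, and the largest endowment has size $2k+1$.

Once $E$ has left, an untouched ring forms the cycle $v_0\to v_m\to\cdots\to v_1\to v_0$ (see Figure~\ref{fig:ring}). By buying $v_0$, agent~1 breaks this cycle and frees the rest of the ring to divert rivals from the prizes. By Lemma~\ref{lem:hs}, the theorem follows from the next three claims.

\begin{figure}[t]
\begin{center}
\begin{tikzpicture}
\node (E) at (0,0) {$E$};
\node (v0) at (1.8,0) {$v_0$};
\node (v1) at (3.6,0) {$v_1$};
\node (v2) at (5.4,0) {$v_2$};
\node (v3) at (7.2,0) {$v_3$};
\node (z1) at (3.6,-1.2) {$z_1$};
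\node (z2) at (5.4,-1.2) {$z_2$};
\node (z3) at (7.2,-1.2) {$z_3$};
\foreach \p/\q in {v0/E,v1/v0,v2/v1,v3/v2}
  \draw[->] (\p) -- (\q);
\foreach \p/\q in {v1/z1,v2/z2,v3/z3}
  \draw[dotted,thick,->] (\p) -- (\q);
\draw[dotted,thick,->] (v0) to[out=30,in=150] (v3);
\end{tikzpicture}
\caption{A ring for $m=3$. Each good follows its solid arrow until the target has left, and then its dotted arrow.}
\label{fig:ring}
\end{center}
\end{figure}

\begin{claim}
A report is beneficial if and only if it gives agent~1 every prize.
\end{claim}

\begin{proof}
Under the truthful report, $e_i$ swaps with $\alpha_i$ for $i=1,\ldots,k$. Then all the rings leave, $z_1$ swaps with $\alpha_{k+1}$, and agent~1 keeps $F$. Her bundle is $B=\{\alpha_1,\ldots,\alpha_k\}\cup F$, and any bundle containing $A$ is better.

Conversely, a better bundle $X$ contains some good $b\notin B$ together with all the goods of $B$ ranked above $b$. If $b\neq\alpha_{k+1}$, these are all of $B$, which is impossible as TTC gives her exactly $|B|$ goods. Hence $b=\alpha_{k+1}$ and $A\subseteq X$.
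\end{proof}

\begin{claim}
If there is a hitting set of size at most $k$, then some report gives agent~1 every prize.
\end{claim}

\begin{proof}
Enlarge the hitting set to a set $T$ of size exactly $k$. Agent~1 reports the goods $v_0$ with $v\in T$ first, followed by $A$. These $k$ goods $v_0$ swap with $e_1,\ldots,e_k$, and then the rings of all $v\notin T$ leave.

Now take $j=1,\ldots,m$ in turn. For each $v\in T$, the good $v_{j-1}$ has left, so $v_j$ points to $z_j$. Since $T$ meets $S_j$, the rival $z_j$ points to one of these goods and swaps with it. The other goods $v_j$ then point to themselves and leave.

After this only $A\cup F$ remains, and $f_i$ swaps with $\alpha_i$ for $i=1,\ldots,k+1$.
\end{proof}

\begin{claim}
If some report gives agent~1 every prize, then there is a hitting set of size at most $k$.
\end{claim}

\begin{proof}
Run TTC on this report, and let $T$ be the set of $v\in U$ such that the owner of $v_0$ receives a good of $E$. Then $|T|\leq k$. Each $v_j$ with $j\geq1$ points to $v_{j-1}$ for as long as the latter is present, so the whole ring of $v$ is still present when $v_0$ is about to leave. If $v\notin T$, then $v_0$ points to $v_m$ at that moment, and the ring leaves as one cycle. Thus the owner of a rival can receive a good from the ring of $v$ only if $v\in T$.

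Agent~1 ends with $2k+1$ goods, of which $k+1$ are prizes, so she cannot keep all $k+1$ goods of $F$. The only other agents who list goods of $F$ are the owners of prizes. Hence some prize $\alpha$ points into $F$ at some step, which means that every rival left strictly before $\alpha$. The owner of $z_j$ therefore receives a good that she ranks at least as high as $\alpha$. It is not a prize, since agent~1 gets them all, so it is $v_j$ for some $v\in S_j$. By the previous paragraph $v\in T$. Thus $T$ meets every $S_j$.
\end{proof}

This completes the proof of the theorem.
\end{proof}

\section{A Stronger Lower Bound}

Phan and Purcell \cite{PP2018} gave a polynomial time algorithm for each fixed endowment size, and asked whether BM(TTC) belongs to $\W[1]$. The $\W[\mathbf{P}]$-hardness result mentioned in the introduction already makes this unlikely. Our reduction gives a short route to a conditional negative answer.

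\begin{proposition}
With the parameter and restrictions of Theorem~\ref{thm:main}, BM(TTC) is $\W[2]$-hard. In particular, it is not in $\W[1]$ unless $\W[1]=\W[2]$.
\end{proposition}

\begin{proof}
The proof of Theorem~\ref{thm:main} applies to arbitrary instances of HITTING SET, which is $\W[2]$-complete with parameter $k$ \cite[Chapter~13]{Cygan2015}.
\end{proof}

\end{document}
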